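# Random Walks on Submodular Hypergraphs: A Cheeger Inequality with No Dependence on the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheeger's inequality relates the conductance $\Phi$ of a graph to the spectral gap of a random walk, and it yields a cut of conductance $O(\sqrt\Phi)$ in polynomial time. Known extensions to general hypergraphs either use a nonlinear eigenvalue that is hard to compute, or lose a factor that grows with the rank or the number of vertices. We show that neither is necessary. Every hypergraph with submodular splitting functions, symmetric or not, has a reversible random walk on its clique graph that respects all cut capacities and whose spectral gap satisfies $\lambda/2\le\Phi\le25\sqrt\lambda$. Using only value oracles, we compute in polynomial time a walk with the same guarantee up to a constant, together with a cut of conductance $O(\sqrt\Phi)$. For ordinary hypergraphs, the walk can be described by edge-dependent vertex weights. Finally, if degrees are measured by singleton cuts, we show that the best possible loss for symmetric hypergraphs of rank $r$ is $r^{1/4}$, up to a logarithmic factor.

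## 1 Introduction

Spectral clustering on graphs rests on Cheeger's inequality [2]. One eigenvalue of a matrix certifies that a graph has no sparse cut, controls the mixing of a random walk, and otherwise leads to a cut of conductance $O(\sqrt\Phi)$. Under the Small-Set Expansion Hypothesis, no efficient algorithm improves on this dependence on $\Phi$ [21].

A hyperedge can be cut in many ways, and applications often assign different costs to these cuts. The standard general model gives each hyperedge a submodular *splitting function* [15, 23, 24]. It includes ordinary and directed hypergraphs, cuts defined by vertex weights [25], and information-theoretic costs. One would like a Cheeger inequality for this model that is as useful as the one for graphs.

There have been two main approaches. The first uses a random walk and its linear Laplacian. Agarwal et al. [1] showed that the early constructions reduce to fixed graph expansions. Chitra and Raphael [6] obtained a richer family of walks from edge-dependent vertex weights. Their Cheeger inequality concerns the conductance of the walk itself, which can be far from that of the hypergraph. They asked how their Laplacian relates to the nonlinear operators defined for ordinary and submodular hypergraphs.

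The second approach uses those nonlinear operators. Their second eigenvalue satisfies Cheeger's inequality [4, 15, 16, 24], but approximating it is costly. For hypergraphs with $n$ vertices and rank $r$, the known guarantees are as follows.

- For ordinary hypergraphs, Louis [16] and Chan et al. [4] find a cut of conductance $O(\sqrt{\Phi\log r})$. Better bounds hold for uniform hypergraphs [4, 17].
- Lau, Tung and Wang [13] obtain $O(\sqrt{\Phi\log r})$ from a linear Laplacian, by optimizing the weights of the clique graph. For directed graphs they obtain $O(\sqrt{\Phi\log(1/\Phi)})$.
- For symmetric submodular hypergraphs, Li and Milenkovic [15] obtain $O(\sqrt{r\Phi})$, from a semidefinite program that can have exponentially many constraints in $r$. They conjectured that the rank dependence in their approximation is hard to improve; see also [5].
- For general submodular hypergraphs, Yoshida [24] approximates the nonlinear eigenvalue with polylogarithmic multiplicative error and additive error $O(\epsilon)$, in time $(n|E|)^{\mathrm{poly}(1/\epsilon)}$.

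An $O(\sqrt{\log n})$-approximation is known for the subclass of polymatroidal splitting functions [5]. For general value oracles, no polylogarithmic approximation exists [22].

In this paper, we prove a Cheeger inequality with absolute constants for all submodular hypergraphs, using the linear Laplacian of a random walk. We also give a polynomial-time algorithm that finds a cut of conductance $O(\sqrt\Phi)$, for any rank and any splitting functions given by value oracles. Thus the conductance guarantees of the nonlinear theory are attained by a linear operator that can be computed efficiently. We do not approximate the nonlinear eigenvalue itself. An earlier claim that such linear operators cannot exist [16] is discussed in Appendix A.

The idea of optimizing the weights of a walk comes from work on fastest mixing chains and reweighted eigenvalues [3, 12, 13, 20]. Our contribution is a way to extract suitable weights from an arbitrary submodular function.

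Section 2 fixes notation. Section 3 states the Cheeger inequality and a bound on the mixing time, and Section 4 gives the algorithm. Section 5 treats edge-dependent vertex weights. The proofs are in the appendices.

## 2 Hypergraphs, Cuts, and Random Walks

**Definition 1.** A *submodular hypergraph* $H=(V,E,\omega,F)$ consists of $n\ge2$ vertices, hyperedges $e\subseteq V$ with weights $\omega(e)>0$, and a submodular function $F_e:2^e\to[0,1]$ for each hyperedge, with $F_e(\emptyset)=F_e(e)=0$. Its *rank* is $r=\max_e|e|$. It is *symmetric* if $F_e(S)=F_e(e\setminus S)$ for all $e$ and $S\subseteq e$.

We call $H$ *ordinary* if $F_e(S)=1$ whenever $\emptyset\ne S\ne e$. We assume that every vertex lies in a hyperedge. Following [15, 24], define
$$
d(v)=\sum_{e\ni v}\omega(e),\qquad \operatorname{vol}(S)=\sum_{v\in S}d(v),\qquad \operatorname{cut}(S)=\sum_e\omega(e)F_e(S\cap e).
$$
Put $s(S)=\min\{\operatorname{vol}(S),\operatorname{vol}(V\setminus S)\}$. The *conductance* of a set and of $H$ are
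$$
\phi(S)=\frac{\operatorname{cut}(S)}{s(S)},\qquad \Phi=\min_{\emptyset\ne S\subsetneq V}\phi(S).
$$
A vertex of least degree shows that $\Phi\le1$. For a vector $m$, we write $m(S)=\sum_{v\in S}m_v$.

The *clique graph* joins two distinct vertices if they share a hyperedge. For nonnegative weights $w$ on its edges, let $\delta_w(S)=\sum_{u\in S,v\notin S}w_{uv}$, and let $L_w$ be the graph Laplacian. Let $D=\operatorname{diag}(d)$, and let $\lambda(w)$ be the second-smallest eigenvalue of $D^{-1}L_w$. Testing with a centered indicator vector gives
$$
\delta_w(S)\ge\tfrac12\lambda(w)\,s(S). \tag{1}
$$

We say that $w$ *respects the cuts* of $H$ if $\delta_w(S)\le\operatorname{cut}(S)$ for all $S$. In that case $\delta_w(\{v\})\le d(v)$, so $P_w=I-D^{-1}L_w$ is a transition matrix. This random walk is reversible, its stationary distribution is $\pi_v=d(v)/\operatorname{vol}(V)$, and its spectral gap is $\lambda(w)$. By (1), $\lambda(w)\le2\Phi$.

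## 3 Random Walks on Submodular Hypergraphs

### 3.1 Cheeger Inequality

We build the walk one hyperedge at a time.

**Definition 2.** A *minorant* of $F_e$ is a pair $(h,m)$, where $h$ is a nonnegative weighting of the pairs in $e$ and $m\in\mathbb R^e$, such that $m(e)=0$ and
$$
\delta_h(S)+m(S)\le F_e(S)\qquad\text{for all }S\subseteq e.
$$
A weighting $w=\sum_e\omega(e)h^e$ is *admissible* if it comes from minorants $(h^e,m^e)$ with $\sum_e\omega(e)m^e=0$. Let $\lambda^*$ be the maximum of $\lambda(w)$ over admissible $w$.

The vectors $m^e$ account for asymmetry, and their cancellation plays the role of flow conservation. It implies that admissible weights respect the cuts of $H$. If $H$ is symmetric, averaging the constraints for $S$ and $e\setminus S$ shows that we may take every $m^e=0$. If $H$ is an ordinary graph, $\lambda^*$ is its usual spectral gap.

**Theorem 1.** *Every submodular hypergraph satisfies*
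$$
\frac{\lambda^*}{2}\le\Phi\le25\sqrt{\lambda^*}.
$$

The theorem does not follow by approximating each $F_e$ with a graph, since that loses a factor of order $|e|$ even for an ordinary hyperedge. The weights must depend on the whole hypergraph.

By duality, it suffices to find good minorants for each fixed embedding of $V$ in Euclidean space. We add noise to the argument of the Lovász extension of $F_e$. By submodularity, the Hessian of the smoothed function is a graph Laplacian. Gaussian integration by parts bounds the cost of rounding the embedding by the energy of this graph. A second integration by parts, against the noise, bounds the cuts of the graph by $F_e$. We choose the noise so that its total cost is covered by the volume of the hyperedge.

### 3.2 Mixing Time

The standard bounds in terms of the spectral gap and the bottleneck ratio [14, Chapters 7 and 12] now give the following.

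**Corollary 2.** *Suppose $\Phi>0$. For some admissible $w$, the lazy walk $(I+P_w)/2$ has*
$$
t_{mix}(\epsilon)\le\left\lceil\frac{1250}{\Phi^2}\log\frac1{\epsilon\,\pi_{\min}}\right\rceil.
$$
*For every admissible $w$, it has $t_{mix}(1/4)\ge1/(4\Phi)$.*

## 4 Computing the Laplacian and the Cut

Definition 2 has exponentially many constraints, and our algorithm never checks them. It samples from distributions whose means satisfy them automatically. As usual for spectral algorithms, we use real arithmetic, symmetric eigendecompositions, and samples from standard one-dimensional distributions.

**Theorem 3.** *There is a randomized algorithm that, given a submodular hypergraph through value oracles for the $F_e$, runs in time polynomial in $n$ and $|E|$. With probability at least $2/3$, it returns*

1. *a set $S$ with $\phi(S)\le C\sqrt\Phi$, where $C$ is an absolute constant, and*
2. *weights $w$ on the clique graph that respect the cuts of $H$ and satisfy $\lambda(w)/2\le\Phi\le50\sqrt{\lambda(w)}$.*

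Under the Small-Set Expansion Hypothesis, the first guarantee is optimal as a function of $\Phi$ up to the value of $C$, already for graphs [21].

## 5 Edge-Dependent Vertex Weights

### 5.1 Ordinary Hypergraphs

Give each hyperedge a probability vector $\gamma_e$ on its vertices. A walker at $u$ enters $e\ni u$ with probability $\omega(e)\gamma_e(u)/d(u)$, and stays at $u$ with the remaining probability. After entering $e$, it moves to a vertex drawn from $\gamma_e$. This is the walk $P_w$ for
$$
w_{uv}(\gamma)=\sum_{e\ni u,v}\omega(e)\gamma_e(u)\gamma_e(v).
$$
These weights have the form that Chitra and Raphael [6] use to approximate their Laplacian. In their own walk, the vertex weights affect only the exit from a hyperedge. Here they affect the entry as well.

**Theorem 4.** *Let $H$ be an ordinary hypergraph, and let $\lambda=\max_\gamma\lambda(w(\gamma))$. Then*
$$
2\lambda\le\Phi\le15\sqrt\lambda .
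$$
*The optimal vertex weights are given by a semidefinite program of polynomial size.*

This case is much easier than Theorem 1 and needs no smoothing. The choice of $\gamma$ still matters. Take a complete graph on $k$ vertices, and add one hyperedge containing all of them and one new vertex, with all weights $\omega$ equal to $1$. Then $\Phi\ge1/2$, while uniform vertex weights give a gap of at most $2/k$.

### 5.2 Weighted Degrees

The standard degree counts the full weight of a hyperedge at each of its vertices, and Theorem 1 relies on this. For symmetric $H$, there is a smaller natural degree. Regard $F_e(\{v\})$ as the edge-dependent weight of $v$, and set
$$
d^\circ(v)=\sum_{e\ni v}\omega(e)F_e(\{v\})=\operatorname{cut}(\{v\}).
$$
Assume these numbers are positive, and define $\phi^\circ$, $\Phi^\circ$ and $\lambda^\circ$ like $\phi$, $\Phi$ and $\lambda^*$, with $d^\circ$ in place of $d$. A dependence on the rank is now unavoidable for algorithms, and we determine its exponent.

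**Theorem 5.** *Every symmetric submodular hypergraph of rank $r$ satisfies*
$$
\lambda^\circ/2\le\Phi^\circ\le11\,r^{1/4}\sqrt{\lambda^\circ}.
$$
*A set with $\phi^\circ(S)=O(r^{1/4}\sqrt{\Phi^\circ})$ can be found in randomized polynomial time. Conversely, suppose an algorithm makes polynomially many value queries and, with probability at least $1/2$, finds a set with $\phi^\circ(S)\le A(r)\sqrt{\Phi^\circ}$. Then $A(r)=\Omega((r/\log r)^{1/4})$ for even $r$.*

The lower bound uses the construction of Svitkina and Fleischer [22].

## 6 Conclusion

We have shown that a suitably weighted random walk captures the conductance of any submodular hypergraph as accurately, up to constants, as the usual walk does for a graph. The higher-order structure enters through the choice of weights.

Several questions remain. Our running time is a large polynomial, and a practical method for learning the weights would be valuable. It would also be useful to have analogues of Theorem 1 for higher eigenvalues and for local clustering with general splitting functions. Finally, we do not know the right version of Theorem 5 without symmetry.

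## A A Conflicting Claim in Earlier Work

Theorem 2.12 in the arXiv version of [16] states that, under the Small-Set Expansion Hypothesis, no efficiently computable matrix satisfies a Cheeger inequality with absolute constants for ordinary hypergraphs. Theorem 4 provides such a matrix.

As we understand it, the discrepancy comes from a normalization. The underlying hardness result distinguishes vertex expansion $\epsilon$ from $\Omega(\sqrt{\epsilon\log\Delta})$ in graphs of degree $\Delta$ [18]. Taking the closed neighborhoods of a $\Delta$-regular graph as hyperedges gives rank $r=\Delta+1$ and degrees $d(v)=r$. Conductance is therefore symmetric vertex expansion *divided by $r$*. The resulting gap is $\Phi$ versus $\Omega(\sqrt{\Phi\log r/r})$, which is consistent with our results.

## B Proof of Theorem 1

We recall some standard facts [8]. The Lovász extension of $F_e$ is
$$
f_e(y)=\int_{\mathbb R}F_e(\{v\in e:y_v>t\})\,dt .
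$$
Order $e$ by decreasing $y_v$, breaking ties by a fixed order. The *greedy vector* $z(y)$ has entries $z_v(y)=F_e(A\cup\{v\})-F_e(A)$, where $A$ is the set of vertices preceding $v$. The function $f_e$ is convex and Lipschitz, it equals $\langle z(y),y\rangle$, and its gradient is $z(y)$ almost everywhere. Every greedy vector satisfies $z(e)=0$ and $z(S)\le F_e(S)$. In particular, $|z_v|\le1$ and $\|z\|_1\le2$. Let $f=\sum_e\omega(e)f_e$.

An *embedding* is a family of vectors $x_v\in\mathbb R^n$ with
$$
\sum_vd(v)x_v=0,\qquad \sum_vd(v)\|x_v\|^2=1.
$$
The Gram matrices $Z$ of embeddings form a compact convex set $\mathcal Z$, and
$$
\operatorname{tr}(L_wZ)=\sum_{\{u,v\}}w_{uv}\|x_u-x_v\|^2,\qquad \lambda(w)=\min_{Z\in\mathcal Z}\operatorname{tr}(L_wZ).
$$

Given an embedding and a standard Gaussian vector $g$, set
$$
Y_v=\|x_v\|\langle x_v,g\rangle .
$$
The map $x\mapsto\|x\|x$ is a Mazur-type map, as in [19]. Define the seminorm $N(y)=\min_c\sum_vd(v)|y_v-c|$, and let $\kappa=1/\sqrt{2\pi}$. The use of both signs in part (c) below follows [13, 24].

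**Lemma 6.** *For every embedding, the following hold.*

*(a)* $\frac12\|x_u-x_v\|^2\le\big(\mathbb E(Y_u-Y_v)^2\big)^{1/2}\le(\|x_u\|+\|x_v\|)\|x_u-x_v\|$.

*(b)* $\mathbb EN(Y)\ge\kappa$ *and* $\mathbb EN(Y)^2\le1$.

*(c) Let $q\in\mathbb R^V$. If all nontrivial upper level sets of $q+Y$ and $q-Y$ have conductance at least $\psi$, then*
$$
\psi N(Y)\le\tfrac12\big(f(q+Y)+f(q-Y)\big).
$$
*In particular, $\kappa\Phi\le\mathbb Ef(Y+q)$.*

*Proof.* (a) Write $\alpha=\|x_u\|$ and $\beta=\|x_v\|$. The middle quantity is $\|\alpha x_u-\beta x_v\|$. The upper bound follows from $\alpha x_u-\beta x_v=\alpha(x_u-x_v)+(\alpha-\beta)x_v$. For the lower bound, apply Cauchy–Schwarz and $\alpha+\beta\ge\|x_u-x_v\|$ to the identity
$$
\langle\alpha x_u-\beta x_v,x_u-x_v\rangle=\tfrac{\alpha+\beta}{2}\big(\|x_u-x_v\|^2+(\alpha-\beta)^2\big).
$$

(b) By the triangle inequality, with sums over ordered pairs,
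$$
N(Y)\ge\frac1{2\operatorname{vol}(V)}\sum_{u,v}d(u)d(v)|Y_u-Y_v|.
$$
By (a), $\mathbb E|Y_u-Y_v|\ge\kappa\|x_u-x_v\|^2$. Since $\sum_{u,v}d(u)d(v)\|x_u-x_v\|^2=2\operatorname{vol}(V)$, the first bound follows. For the second, $N(Y)\le\sum_vd(v)|Y_v|$, and this sum has $L^2$ norm at most $\sum_vd(v)\|x_v\|^2=1$.

(c) We have $f(y)=\int\operatorname{cut}(\{y>t\})\,dt$. Taking $c$ to be a weighted median gives $N(y)=\int s(\{y>t\})\,dt$. Hence $f(q\pm Y)\ge\psi N(q\pm Y)$, and $N(q+Y)+N(q-Y)\ge2N(Y)$. For the last claim, take $\psi=\Phi$ and use the fact that $Y$ and $-Y$ have the same law. ∎

The next three lemmas concern a single hyperedge $e$. The first combines randomized smoothing (see, e.g., [7]) with submodularity.

**Lemma 7.** *Let $\xi\in\mathbb R^e$ be independent of $Y$, with density $\rho\propto\exp(-U)$. Suppose that $U$ is even and locally Lipschitz, and that $\xi$ and $\nabla U(\xi)$ are integrable. Let $q\in\mathbb R^e$ and $z=z(Y+q+\xi)$. Then $\mathbb E[z\,\nabla U(\xi)^T]$ is the Laplacian $L_a$ of a graph on $e$ with weights $a_{uv}\ge0$, and*
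$$
\mathbb Ef_e(Y+q)\le\langle\mathbb Ez,q\rangle+\sum_{\{u,v\}}a_{uv}\,\mathbb E(Y_u-Y_v)^2+\mathbb E\langle z,\xi\rangle. \tag{2}
$$

*Proof.* Let $\bar f(y)=\mathbb Ef_e(y+\xi)$. Then $\nabla\bar f(y)=\int z(y')\rho(y'-y)\,dy'$. Since $z(\cdot)$ is bounded and $\nabla\rho$ is integrable, $\bar f$ has a bounded continuous Hessian,
$$
\nabla^2\bar f(y)=\mathbb E\big[z(y+\xi)\nabla U(\xi)^T\big].
$$
This matrix is symmetric, and its columns sum to zero because $z(e)=0$. For $v\ne u$, raising $y_v$ can only enlarge the set of vertices preceding $u$. By submodularity, it can only decrease $z_u(y)$. The off-diagonal entries are therefore nonpositive, so the Hessian is a graph Laplacian. Averaging over $y=Y+q$ gives $L_a$.

Since $\mathbb E\xi=0$, Jensen's inequality gives
$$
\mathbb Ef_e(Y+q)\le\mathbb Ef_e(Y+q+\xi)=\mathbb E\langle z,q+Y+\xi\rangle.
$$
Finally, Gaussian integration by parts gives
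$$
\mathbb E\langle z,Y\rangle=\mathbb E\langle\nabla\bar f(Y+q),Y\rangle=\operatorname{tr}(L_a\operatorname{Cov}Y),
$$
which is the middle term of (2). ∎

We now choose the noise. It is a variant of the $K$-norm distributions of Hardt and Talwar [10], with a density that is flat on a central cube.

**Lemma 8.** *Let $b_v>0$ for $v\in e$, let $B=b(e)$, and let $K>0$. Let $\xi$ have density proportional to $\exp(-U)$, where*
$$
U(\xi)=\max_{v\in e}\frac{(K|\xi_v|-2B)_+}{b_v}.
$$
*Then $\sum_vb_v|\partial_vU|\le K$ almost everywhere. Moreover, $\mathbb E\langle z,\xi\rangle\le6B/K$ for any random greedy vector $z$, which may depend on $\xi$.*

*Proof.* The function $U$ is a maximum of finitely many affine functions. Each has gradient zero or $\pm K/b_v$ times the $v$th coordinate vector. This proves the first claim.

For $t\ge0$, the set $Q_t=\{U\le t\}$ is the box $|\xi_v|\le(2B+tb_v)/K$. We have $\exp(-U(\xi))=\int_0^\infty\exp(-t)\mathbf 1[\xi\in Q_t]\,dt$. Thus $\xi$ can be sampled by drawing $t$ with density
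$$
\nu(t)\propto\exp(-t)\prod_{v\in e}(2B+tb_v),
$$
and then drawing a uniform point of $Q_t$. Now
$$
\frac{\nu'(t)}{\nu(t)}=-1+\sum_v\frac{b_v}{2B+tb_v}\le-\frac12 .
$$
Hence $1=-\int_0^\infty t\nu'(t)\,dt\ge\frac12\mathbb Et$. Using $\|z\|_1\le2$ and $|z_v|\le1$, we get $\langle z,\xi\rangle\le(4B+tB)/K$, which has expectation at most $6B/K$. ∎

**Lemma 9.** *Fix an embedding, $p\in\mathbb R^V$, $K>0$, and positive numbers $b_v\ge\|x_v\|^2$. Apply Lemma 7 with $q=Kp$ and the noise of Lemma 8, and set*
$$
h_{uv}=\frac{(b_u+b_v)\,a_{uv}}K,\qquad m=\mathbb Ez .
$$
*Then $(h,m)$ is a minorant of $F_e$, and*
$$
\mathbb Ef_e(Y+Kp)\le K\Big(\langle m,p\rangle+2\sum_{\{u,v\}}h_{uv}\|x_u-x_v\|^2\Big)+\frac{6\,b(e)}K .
$$

*Proof.* Clearly $m(e)=0$. Fix $S\subseteq e$, and let $c_v=b_v$ on $S$ and $c_v=-b_v$ on $e\setminus S$. Then
$$
K\delta_h(S)=\mathbf 1_S^TL_ac=\mathbb E\big[z(S)\langle\nabla U(\xi),c\rangle\big]. \tag{3}
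$$
The variable $\langle\nabla U(\xi),c\rangle$ has mean zero, because $U$ is even, and its absolute value is at most $K$. Since $z(S)\le F_e(S)$,
$$
K\delta_h(S)=\mathbb E\big[(z(S)-F_e(S))\langle\nabla U(\xi),c\rangle\big]\le K\big(F_e(S)-m(S)\big).
$$
So $(h,m)$ is a minorant. By Lemma 6(a), $\mathbb E(Y_u-Y_v)^2\le2(b_u+b_v)\|x_u-x_v\|^2$. Substituting this and Lemma 8 into (2) gives the inequality. ∎

*Proof of Theorem 1.* The left inequality follows from (1). For the right one, assume $\Phi>0$.

Let $\mathcal M$ be the set of all sums $(w,m)=\sum_e\omega(e)(h^e,m^e)$ of minorants, with no condition on $m$. The constraints for singletons and their complements bound $m^e$ and $h^e$, so $\mathcal M$ is a polytope. Define
$$
\ell_{w,m}(Z,p)=2\operatorname{tr}(L_wZ)+\langle m,p\rangle .
$$

Given $(Z,p)\in\mathcal Z\times\mathbb R^V$ and $K>0$, put $b_v=\|x_v\|^2+1/\operatorname{vol}(V)$. Then
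$$
\sum_e\omega(e)b(e)=\sum_vd(v)b_v=2 .
$$
Apply Lemma 9 to every hyperedge, and call the resulting $(w,m)\in\mathcal M$ the *response* to $(Z,p)$. Together with Lemma 6(c), this gives
$$
\kappa\Phi\le\mathbb Ef(Y+Kp)\le K\,\ell_{w,m}(Z,p)+\frac{12}K . \tag{4}
$$

For $K=24/(\kappa\Phi)$, we obtain $\ell_{w,m}(Z,p)\ge\Phi^2/(96\pi)$. Since $\ell$ is bilinear and $\mathcal M$ is compact and convex, the minimax theorem gives
$$
\max_{(w,m)\in\mathcal M}\ \inf_{Z,p}\ \ell_{w,m}(Z,p)\ge\frac{\Phi^2}{96\pi}.
$$
The infimum is $-\infty$ unless $m=0$, and then it is $2\lambda(w)$. Hence $\lambda^*\ge\Phi^2/(192\pi)\ge\Phi^2/625$. ∎

## C Proof of Theorem 3

We first handle very small conductance. Let $M=|E|n^7$, and write $d_{uv}=\min\{d(u),d(v)\}$.

**Lemma 10.** *In polynomial time, one can find a set $S_0$ with $\phi(S_0)\le n\Phi$, and weights $w^0$ on the clique graph that respect the cuts and satisfy $\lambda(w^0)\ge\Phi/M$.*

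*Proof.* For each ordered pair $a\ne b$, use submodular minimization [9] to find a set $T_{ab}$ of least cut value $c(a,b)$ among those containing $a$ but not $b$. Let $S_0$ be the one of least conductance. Suppose $u$ and $v$ have the largest degrees inside and outside an optimal set $S^*$. Then $s(S^*)\le nd_{uv}$, so $\phi(T_{uv})\le\operatorname{cut}(S^*)/d_{uv}\le n\Phi$.

On each edge of the clique graph, set $w^0_{ab}=\min\{c(a,b),c(b,a)\}/n^2$. Each edge crossing $S$ has weight at most $\operatorname{cut}(S)/n^2$, so $w^0$ respects the cuts.

Assume $\Phi>0$. Fix $u\ne v$, and put $t=\Phi d_{uv}/(|E|n^2)$. Call an arc $(a,b)$ of the clique graph *strong* if $c(a,b)\ge t$. If $S$ contains exactly one of $u$ and $v$, then some hyperedge has $\omega(e)F_e(S\cap e)\ge n^2t$. For this hyperedge,
$$
S\cap e=\bigcup_{a\in S\cap e}\ \bigcap_{b\in e\setminus S}(T_{ab}\cap e).
$$
A nonnegative submodular function is subadditive over both unions and intersections. Hence $n^2t\le\sum_{a,b}c(a,b)$, with the sum over the same pairs, and a strong arc leaves $S$.

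There are therefore paths of strong arcs from $u$ to $v$ and from $v$ to $u$. Since $c(a,b')\ge\min\{c(a,b),c(b,b')\}$, every arc on these paths is also strong in reverse. So $u$ and $v$ are joined by a path whose weights are at least $t/n^2$. By Cauchy–Schwarz,
$$
d_{uv}(y_u-y_v)^2\le\frac{|E|n^5}{\Phi}\,y^TL_{w^0}y .
$$
If $\sum_vd(v)y_v=0$, then $\sum_vd(v)y_v^2\le\sum_{\{u,v\}}d_{uv}(y_u-y_v)^2$. Summing over pairs completes the proof. ∎

Next we solve the game from Appendix B approximately. Restrict $(Z,p)$ to
$$
\mathcal D=\{(Z,p):Z\in\mathcal Z,\ \|Dp\|_1\le8\},
$$
and let $\operatorname{val}(w,m)=\min_{\mathcal D}\ell_{w,m}$. For $(w,m)\in\mathcal M$,
$$
\operatorname{val}(w,m)=2\lambda(w)-8\|D^{-1}m\|_\infty .
$$
We also have $\delta_w(S)+m(S)\le\operatorname{cut}(S)$. Since $m(V)=0$, we have $|m(S)|\le\|D^{-1}m\|_\infty\,s(S)$. Combining these facts with (1) gives
$$
\operatorname{val}(w,m)\le4\Phi,\qquad\text{and}\qquad \operatorname{val}(w,m)\ge0\ \Longrightarrow\ \delta_w\le2\operatorname{cut}. \tag{5}
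$$
Indeed, in the second case $|m(S)|\le\lambda(w)s(S)/4\le\delta_w(S)/2$.

**Lemma 11.** *Given $K>0$ and $\epsilon\in(0,1)$, one can compute points $\theta_1,\dots,\theta_T\in\mathcal D$ and a pair $(\hat w,\hat m)$ in time polynomial in $n$, $|E|$ and $1/\epsilon$, with the following property. Let $(w_t,m_t)$ be the response to $\theta_t$, and let $(\bar w,\bar m)\in\mathcal M$ be the average response. With probability at least $1-\epsilon$,*

*(a)* $\frac1T\sum_t\ell_{w_t,m_t}(\theta_t)\le\operatorname{val}(\bar w,\bar m)+\epsilon$,

*(b)* $|\operatorname{val}(\hat w,\hat m)-\operatorname{val}(\bar w,\bar m)|\le\epsilon$, *and* $|\hat w_{uv}-\bar w_{uv}|\le\epsilon d_{uv}$ *for all pairs.*

*Proof.* We first estimate a response without bias. Sample $Y$, and for each hyperedge sample $\xi$ and compute the greedy vector $z$. This takes polynomial time, since expanding the product in $\nu$ expresses it as a mixture of $|e|+1$ Gamma densities. Estimate $m^e$ by $z$. For each pair, named so that $b_v\ge b_u$, estimate $h^e_{uv}$ by
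$$
-z_u\,\partial_vU(\xi)\,\frac{b_u+b_v}K. \tag{6}
$$
This has absolute value at most $2$. The resulting estimates of $w_{uv}$ and $m_v$ are bounded in absolute value by $2d_{uv}$ and $d(v)$.

Use $(D^{1/2}ZD^{1/2},Dp)$ as Euclidean coordinates. Then $\mathcal D$ lies in the ball of radius $9$. Projecting onto it requires one eigendecomposition and projections onto a simplex and an $\ell_1$ ball. The estimated linear function $\hat\ell$ has coefficient vector of norm $\mathrm{poly}(n)$.

Run projected online gradient descent with step size $T^{-1/2}$. At step $t$, use a fresh estimate $\hat\ell_t$ of the response to $\theta_t$. Let $(\hat w,\hat m)$ be the average estimate. The standard regret bound [26] is
$$
\frac1T\sum_t\hat\ell_t(\theta_t)\le\operatorname{val}(\hat w,\hat m)+\frac1{2\sqrt T}\Big(18^2+\frac1T\sum_t\|\hat\ell_t\|^2\Big).
$$

Consider the estimation errors in the coefficient vector, in its value at $\theta_t$, and in each $w_{uv}/d_{uv}$. They are martingale differences with second moments $\mathrm{poly}(n)$, so their averages have second moments $\mathrm{poly}(n)/T$. Also, $\operatorname{val}$ is $9$-Lipschitz in the coefficient vector. Markov's inequality and a union bound now give (a) and (b) for $T=\mathrm{poly}(n/\epsilon)$. Only second-moment bounds on the estimates are needed for this step. ∎

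*Proof of Theorem 3.* Apply Lemma 10. If $\phi(S_0)\le1/M$, return $S_0$ and $w^0$. In this case $n\Phi\le\sqrt\Phi$ and $\Phi/M\ge\Phi^2$, as required.

Otherwise $\Phi\ge1/(nM)$. Set $\epsilon=c_0(nM)^{-3}$ for a small absolute constant $c_0$, so that $n\epsilon\le c_0\Phi^2$. Run Lemma 11 for each power of two $K$ in $[1,200n^2M]$. All runs succeed with probability at least $0.9$, and we condition on this event.

*The cut.* For every iterate $(Z,p)$ of every run, draw $200$ fresh copies of $Y$, and examine the upper level sets of $Kp+Y$ and $Kp-Y$. Return the best nontrivial set found.

One run has $\Phi^{-1/2}\le K\le2\Phi^{-1/2}$. By Lemma 11(a) and (5), one of its iterates has $\ell_{w_t,m_t}(\theta_t)\le5\Phi$. For that iterate, (4) shows that the nonnegative variable
$$
W=\tfrac12\big(f(Kp+Y)+f(Kp-Y)\big)
$$
has mean at most $22\sqrt\Phi$. By Lemma 6(b) and the Paley–Zygmund inequality, $N(Y)\ge\kappa/2$ with probability at least $\kappa^2/4>1/26$. By Markov's inequality, $W>52\cdot22\sqrt\Phi$ with probability at most $1/52$. So, by Lemma 6(c), each copy yields a set of conductance $O(\sqrt\Phi)$ with probability at least $1/52$. One of the copies succeeds with probability at least $0.9$.

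*The weights.* One run has $24/(\kappa\Phi)\le K\le48/(\kappa\Phi)$. By (4), each of its iterates satisfies
$$
\ell_{w_t,m_t}(\theta_t)\ge\frac{\kappa\Phi}{2K}\ge\frac{\Phi^2}{604}.
$$
Select the run with the largest $\operatorname{val}(\hat w,\hat m)$. By Lemma 11, it has $\operatorname{val}(\bar w,\bar m)\ge\Phi^2/604-3\epsilon>0$. Return
$$
w_{uv}=\tfrac12(\hat w_{uv}-\epsilon d_{uv})_+ .
$$
Then $\bar w_{uv}/2-\epsilon d_{uv}\le w_{uv}\le\bar w_{uv}/2$. By (5), $w$ respects the cuts. The Laplacian with weights $d_{uv}$ is at most $2nD$ in the semidefinite order, so
$$
\lambda(w)\ge\tfrac12\lambda(\bar w)-2n\epsilon\ge\tfrac14\operatorname{val}(\bar w,\bar m)-2n\epsilon\ge\frac{\Phi^2}{2500}
$$
for small enough $c_0$. ∎

## D Proof of Theorem 4

A cut hyperedge contributes $\omega(e)\gamma_e(S\cap e)\gamma_e(e\setminus S)\le\omega(e)/4$ to $\delta_{w(\gamma)}(S)$. By (1), $2\lambda\le\Phi$.

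For the other inequality, fix an embedding, and let $\Delta_e=\max_{u,v\in e}\|x_u-x_v\|$. Let $o\in e$ minimize $\|x_o\|$. Then
$$
f_e(Y)=\max_{v\in e}Y_v-\min_{v\in e}Y_v\le\Big(2\sum_{v\in e}(Y_v-Y_o)^2\Big)^{1/2}.
$$
By Lemma 6(a), $\mathbb Ef_e(Y)\le\sqrt8\,\Delta_e\big(\sum_{v\in e}\|x_v\|^2\big)^{1/2}$. Lemma 6(c) and Cauchy–Schwarz now give
$$
\kappa^2\Phi^2\le8\sum_e\omega(e)\Delta_e^2 .
$$
Let $\gamma_e$ be uniform on a farthest pair in $e$. Then
$$
\operatorname{tr}(L_{w(\gamma)}Z)=\tfrac14\sum_e\omega(e)\Delta_e^2\ge\frac{\Phi^2}{64\pi}.
$$
The matrix $L_{w(\gamma)}=\sum_e\omega(e)(\operatorname{diag}\gamma_e-\gamma_e\gamma_e^T)$ is concave in $\gamma$. The minimax theorem therefore gives $\lambda\ge\Phi^2/(64\pi)\ge\Phi^2/225$.

Finally, $\lambda(w(\gamma))\ge t$ is equivalent to $L_{w(\gamma)}\succeq t\big(D-dd^T/\operatorname{vol}(V)\big)$. By a Schur complement, this is a linear matrix inequality in $(\gamma,t)$ of size $n+|E|$. ∎

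## E Proof of Theorem 5

Throughout this appendix, use $d^\circ$ in place of $d$. Inequality (1) and Lemmas 6 and 10 hold for any positive degrees. Symmetry gives $|z(S)|\le F_e(S)$ for every greedy vector. It also gives $|F_e(A\cup\{v\})-F_e(A)|\le F_e(\{v\})$ for every $A$.

*The inequality.* The left side follows from (1). For the right side, assume $\Phi^\circ>0$. Repeat Lemma 9 with $p=0$ and independent Gaussian noise
$$
\xi_v\sim\mathcal N(0,\tau_v^2),\qquad \tau_v=\sqrt{|e|}\,b_v/K .
$$
Now $\partial_vU=\xi_v/\tau_v^2$, so $\langle\nabla U,c\rangle$ is a centered Gaussian of variance $K^2$. By (3), $\delta_h(S)\le F_e(S)$. Thus $(h,0)$ is a minorant. Moreover,
$$
\mathbb E\langle z,\xi\rangle\le\frac{\sqrt r}K\sum_{v\in e}F_e(\{v\})\,b_v .
$$
Summing over hyperedges, (4) becomes
$$
\kappa\Phi^\circ\le\mathbb Ef(Y)\le2K\operatorname{tr}(L_wZ)+\frac{2\sqrt r}K . \tag{7}
$$
Take $K=4\sqrt r/(\kappa\Phi^\circ)$ and apply the minimax theorem. This gives $\lambda^\circ\ge(\Phi^\circ)^2/(32\pi\sqrt r)$, and $32\pi<121$.

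*The algorithm.* Run the algorithm for the cut from Appendix C with $p=m=0$ and this noise. In (6), replace $z_u$ by $z_u-z'_u$, where $z'$ is the greedy vector obtained after setting $\xi_v=0$. The estimate remains unbiased, because $z'$ is independent of $\xi_v$.

The difference $z_u-z'_u$ is either zero or, up to sign, a second difference of $F_e$ in $u$ and $v$. Hence
$$
|z_u-z'_u|\le2\min\{F_e(\{u\}),F_e(\{v\})\}.
$$
The estimate of $w_{uv}$ therefore has $L^2$ norm at most $4d_{uv}$, and Lemma 11 applies. Use (7) in the run with $K$ within a factor of two of $r^{1/4}/\sqrt{\Phi^\circ}$. The same analysis gives a set of conductance $O(r^{1/4}\sqrt{\Phi^\circ})$.

*The lower bound.* We use the functions of [22]. Take one hyperedge $e=V$ of even size $r$ and weight $1$. Suppose the algorithm makes at most $q=\mathrm{poly}(r)$ queries, counting its output as a query. Let $t=\sqrt{2r\log(8q)}$, and let $R$ be a uniformly random set of size $r/2$. Writing $a=|S\cap R|$ and $a'=|S\setminus R|$, define
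$$
F^0(S)=\tfrac1r\min\{|S|,\ r-|S|\},\qquad F^R(S)=\tfrac1r\min\{|S|,\ r-|S|,\ \tfrac r2+t-|a-a'|\}.
$$
Both functions are symmetric and nonnegative, and both equal $1/r$ on singletons. The function $F^0$ is concave in $|S|$, hence submodular. With $\beta=r/4+t/2$,
$$
rF^R(S)=2\min\big\{\min(a,\beta)+\min(a',\beta),\ \tfrac r2\big\}-|S| .
$$
This is a truncated monotone submodular function minus a modular one, so $F^R$ is submodular too.

For a fixed $S$, the two functions differ only if $|a-a'|>t$. By Hoeffding's inequality for sampling without replacement [11], this has probability at most $2\exp(-t^2/(2r))=1/(4q)$. Apply this to the queries made on $F^0$. With probability at least $3/4$, the algorithm behaves identically on $F^R$ and returns a set with $\phi^\circ(S)=1$.

By averaging, the same holds for some fixed $R$. For that instance, $\Phi^\circ\le\phi^\circ(R)\le2t/r$. Since the algorithm succeeds with probability at least $1/2$, we must have $A(r)\sqrt{2t/r}\ge1$. Hence $A(r)=\Omega((r/\log r)^{1/4})$. ∎
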